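\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newcommand{\Prop}{\mathscr{P}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\may}[1]{\langle{#1}\rangle}
\newcommand{\Dia}{\Diamond}
\newcommand{\down}{\mathord{\downarrow}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\flip}{\mathsf{flip}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\Same}{\mathsf{Same}}
\newcommand{\tg}{\mathsf{tag}}
\newcommand{\DETL}{\mathsf{DETL}}
\newcommand{\YDEL}{\mathsf{YDEL}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\title{The Logic of Unnoticed Actions Is $\Pi^1_2$-Complete}
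\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In the asynchronous approach to Dynamic Epistemic Logic of
  D\'egremont, L\"owe, and Witzel, an agent notices a tick of the clock
  only if her atemporal knowledge changes. Renne, Sack, and Yap asked
  whether temporal action models can describe all such updates. We show
  that they cannot, and we determine the complexity of the resulting
  logic. We take two $\mathsf{S5}$ agents and a sufficiently large finite
  set of letters, and we compare states of knowledge by bisimilarity.
  Validity in the language of knowledge, yesterday, and actions is then
  $\Pi^1_2$-complete, although this language has no operator for common
  knowledge, iteration, or quantification. Over finite models, validity
  is $\Pi^0_1$-complete. Both lower bounds hold for a fixed finite list
  of actions with epistemic preconditions. Both also hold for public
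  announcements alone, provided that announced formulas may mention
  yesterday and other announcements. The full logic remains
  non-axiomatizable if states of knowledge are compared by the formulas
  known.
\end{abstract}

\section{Introduction}

A person in a windowless room can tell that time has passed only if
something changes for her. D\'egremont, L\"owe, and Witzel \cite{DLW}
used this idea to argue that Dynamic Epistemic Logic (DEL)
\cite{BMS,DHK} need not be synchronous, as it is under its standard
translation into Epistemic Temporal Logic \cite{BGHP}. They keep the
usual action models, but an agent whose knowledge is left unchanged by
an action cannot tell whether the action has occurred.

Renne, Sack, and Yap \cite{RSY} reach asynchrony by another route. Their
Dynamic Epistemic Temporal Logic ($\DETL$) puts temporal arrows inside
action models, and it has reduction axioms and a complete proof system.
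They close by asking whether the updates of \cite{DLW} can all be given
by temporal action models, and they suggest that arrow updates might
provide the connection. Behind this lies a more basic question: does
this kind of asynchrony admit a DEL-style theory at all?

We prove that it does not. With two $\mathsf{S5}$ agents, enough
letters, and bisimilarity as the criterion for unchanged knowledge, the
logic of these updates is $\Pi^1_2$-complete. The same language is
decidable under the synchronous semantics. Even the logic of iterated
announcements \cite{MM} and the temporal logic of common knowledge with
perfect recall \cite{HV} reach only $\Pi^1_1$. Restricting to finite
models does not restore axiomatizability, and neither does comparing
knowledge by formulas. Our lower bound uses fixed actions, so it also
excludes non-effective translations of the updates into any of the usual
static logics.

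The reason is that an unnoticed action expresses an equation: the model
is bisimilar to its own update. We use one such equation to make a model
contain the run of a program, and another to make it have each symmetry
that the program lists. A last equation asks for one more symmetry. That
symmetry is forced when it is a convergent infinite product of the
listed ones, and the existence of such a product can encode the
existence of an infinite branch in a tree.

Section~\ref{s:system} defines the logic and states the main theorem,
and Section~\ref{s:examples} gives examples.
Section~\ref{s:complexity} proves the theorem for action models, and
Section~\ref{s:pal} transfers it to public announcements.
Section~\ref{s:connections} answers the question of \cite{RSY}, treats
the comparison of knowledge by formulas, and discusses earlier work.

\section{The System}
\label{s:system}

There are two agents, $a$ and $b$, and a finite set $\Prop$ of letters,
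large enough for the finitely many fixed constructions below. A
\emph{model} $M=(W,\to_a,\to_b,\leadsto,V)$ has a set $W$ of worlds, an
equivalence relation $\to_i$ for each agent $i$, a relation
$v\leadsto w$ read ``$v$ is a yesterday of $w$,'' and a valuation $V$.
The classes of $\to_i$ are \emph{$i$-cells}. A model is \emph{atemporal}
if $\leadsto$ is empty, and an \emph{initial situation} is a pointed
atemporal model.

The words \emph{connected}, \emph{component}, and \emph{bisimulation}
always refer to $\to_a$ and $\to_b$ and ignore $\leadsto$. We write
$\simeq$ for bisimilarity. An \emph{epistemic formula} is built from
letters by Boolean connectives, $\Box_a$, and $\Box_b$. We write
$M|\varphi$ for the restriction of $M$ to the worlds satisfying
$\varphi$.

\begin{definition}[Same Knowledge]
  $(M,w)\simeq_i(M',w')$ means that every world in the $i$-cell of $w$
  is bisimilar to a world in the $i$-cell of $w'$, and conversely.
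\end{definition}

\begin{definition}[Language]
  Formulas are given by
  \[
  \varphi ::= p\mid\lnot\varphi\mid\varphi\land\varphi\mid\Box_i\varphi
  \mid[Y]\varphi\mid[U,s]\varphi\enspace.
  \]
  Here $U$ is an \emph{action model}: a finite set of events with an
  equivalence relation $\to_i$ for each agent and a previously built
  formula $\pre(t)$ for each event $t$. A pair $(U,s)$ with $s$ an event
  of $U$ is an \emph{action}. The \emph{public announcement} of
  $\varphi$ is the one-event action with precondition $\varphi$, and its
  modality is written $[\varphi]$. Duals are written $\Dia_i$,
  $\may{Y}$, $\may{U,s}$, and $\may{\varphi}$.
\end{definition}

\begin{definition}[Asynchronous Semantics]
  \label{d:semantics}
  The Boolean cases are standard, $\Box_i$ quantifies over the $i$-cell,
  and $[Y]$ quantifies over yesterdays. Further, $M,w\models[U,s]\varphi$
  means that $M,w\models\pre(s)$ implies
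  $M\circledast U,(w,s)\models\varphi$, where $M\circledast U$ is built
  as follows.
  \begin{itemize}
  \item $M\otimes U$ is the usual product. Its worlds are the pairs
    $(v,t)$ with $M,v\models\pre(t)$, its relations $\to_i$ are defined
    componentwise, and $(v,t)$ has the letters of $v$.
  \item $(U,t)$ is \emph{idle for $i$ at $(M,v)$} if $M,v\models\pre(t)$
    and $(M,v)\simeq_i(M\otimes U,(v,t))$.
  \item $M\oplus U$ is the disjoint union of $M\otimes U$ with a copy
    $W\times\{\flat\}$ of $M$. Its temporal arrows are those of the copy
    together with all arrows $(v,\flat)\leadsto(v,t)$ for $t$ in $U$.
  \item $M\circledast U$ is obtained from $M\oplus U$ by enlarging each
    $\to_i$ to the least equivalence relation that also joins
    $(v,\flat)$ to $(v,t)$ whenever $(U,t)$ is idle for $i$ at $(M,v)$.
  \end{itemize}
  A formula is \emph{valid} if it is true in every initial situation,
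  and \emph{finitely valid} if it is true in every finite one.
  Satisfiability likewise refers to initial situations.
\end{definition}

Using $M\oplus U$ in place of $M\circledast U$ gives the $\mathsf{S5}$
case of the synchronous logic $\YDEL$ \cite{RSY,Sack,Yap}. The last
clause of the construction is our protocol-free rendering of the idea of
\cite{DLW}, following its description in \cite[\S7]{RSY}.

We use three standard facts \cite{BRV,DHK}.
\begin{itemize}
\item[(B1)] If $(M,w)\simeq_i(M',w')$, then every world connected to one
  point is bisimilar to a world connected to the other.
\item[(B2)] Two points are bisimilar iff they have the same letters and
  are related by $\simeq_a$ and by $\simeq_b$.
\item[(B3)] Bisimilarity is preserved by restriction to an epistemic
  formula and by product with an action model having epistemic
  preconditions.
\end{itemize}

The language can say that an action is idle by saying that an agent is
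unsure of the time.

\begin{lemma}[Tests]
  \label{l:tests}
  Let $(M,w)$ be an initial situation, let $U$ have epistemic
  preconditions, and let $\psi$ be epistemic.
  \begin{itemize}
  \item[(a)] $M,w\models\may{U,s}\Dia_i[Y]\bot$ iff $(U,s)$ is idle for
    $i$ at $(M,w)$.
  \end{itemize}
  Suppose further that $M,w\models\varphi$, that a letter $z$ holds at
  some world connected to $w$, and that no world of $M$ satisfies
  $z\land\varphi$.
  \begin{itemize}
  \item[(b)] $M,w\models\may{\varphi}\may{U,s}\Dia_i[Y][Y]\bot$ iff
    $(U,s)$ is idle for $i$ at $(M|\varphi,w)$.
  \item[(c)] $M,w\models\may{\varphi}\may{\may{Y}\psi}\Dia_i[Y][Y]\bot$
    iff $M,w\models\psi$ and
    $(M|\varphi,w)\simeq_i(M|(\varphi\land\psi),w)$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Take any model $N$ and any action model $U'$. Each $i$-cell of
  $N\otimes U'$ lies over a single $i$-cell of $N$. It can be joined
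  directly only to the copy of that cell, and whether it is joined
  depends only on the two cells. So the $i$-cell of $(u,s)$ in
  $N\circledast U'$ lies over the $i$-cell of $u$, and it contains a
  $\flat$-world iff $(U',s)$ is idle for $i$ at $(N,u)$. For $N=M$, the
  $\flat$-worlds are exactly those satisfying $[Y]\bot$. This proves~(a).

  For (b) and (c) we may assume that $M$ is connected. By (B1) and the
  assumption on $z$, the announcement of $\varphi$ is idle nowhere.
  Hence $N=M\circledast\varphi$ has no epistemic arrows between the copy
  of $M$ and $M|\varphi$. Each world $u$ of $M|\varphi$ has exactly one
  yesterday, namely its copy, which has none. So among the worlds of
  $N\circledast U'$ lying over $M|\varphi$, the formula $[Y][Y]\bot$
  holds exactly at the $\flat$-worlds. Also, $N,u\models\may{Y}\psi$ iff
  $M,u\models\psi$. Both claims now follow from the first paragraph.
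\end{proof}

\begin{theorem}[Complexity]
  \label{t:main}
  Under the asynchronous semantics:
  \begin{itemize}
  \item[(a)] validity is $\Pi^1_2$-complete;
  \item[(b)] finite validity is $\Pi^0_1$-complete.
  \end{itemize}
  In each case, hardness holds for each of the following fragments:
  \begin{itemize}
  \item[(i)] the formulas whose actions come from a fixed list of at
    most six actions, all with epistemic preconditions;
  \item[(ii)] the formulas whose actions are all public announcements,
    where announced formulas may contain $[Y]$ and further
    announcements.
  \end{itemize}
\end{theorem}

In particular, neither set of validities is recursively enumerable.

\section{Examples}
\label{s:examples}

\begin{example}
  \label{e:ck}
  By (B1), the announcement of a letter $p$ is idle at $(M,w)$ iff $p$
  holds throughout the component of $w$. So in an initial situation,
  $\may{p}\Dia_a[Y]\bot$ says that $p$ is common knowledge. This might
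  suggest that the logic reduces to that of common knowledge.
  Theorem~\ref{t:main} shows that it does not, even on finite models.
\end{example}

\begin{example}
  \label{e:closure}
  Let $M$ have worlds $w,w',v,v'$, with $p$ true at $w$ and $v$. There
  is one $a$-cell, and the $b$-cells are $\{w,w'\}$, $\{v\}$, and
  $\{v'\}$. So $a$ does not know whether $b$ knows whether $p$. Let $U$
  have events $s,s',t$ with preconditions $p,\lnot p,\top$, which $b$
  can tell apart and $a$ cannot. In $M\otimes U$, each $(u,t)$ is
  bisimilar to $u$, each $(u,s)$ to $v$, and each $(u,s')$ to $v'$.
  Hence
  \[
  M,w\models\may{U,s}\bigl(\Dia_a[Y]\bot\land\Box_b\may{Y}\top\bigr)\enspace.
  \]
  Agent $b$ learns $p$ and sees the clock tick. Agent $a$ notices
  nothing, because her possibilities were already closed under the
  change. We will use closure of this kind in place of iteration.
\end{example}

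\begin{example}
  \label{e:hidden}
  Let $M$ have $a$-cells $\{w,w'\}$ and $\{u\}$ and $b$-cells $\{w,u\}$
  and $\{w'\}$. Let $z$ be true at $u$, and let no letter be true
  elsewhere. After the announcement of $\lnot z$, the worlds $w$ and
  $w'$ are bisimilar. The further announcement of $\may{Y}\Dia_bz$
  deletes $w'$ and is idle. Thus an announcement about yesterday can use
  a distinction that is no longer visible today.
\end{example}

\section{Complexity and Incompleteness}
\label{s:complexity}

This section proves Theorem~\ref{t:main} apart from fragment~(ii).

\subsection{Upper Bounds}

\begin{lemma}
  \label{l:upper}
  Validity is $\Pi^1_2$, and finite validity is $\Pi^0_1$.
\end{lemma}
\begin{proof}
  Truth in a finite model is decidable, which gives the second claim.

  The evaluation of $\varphi$ at $(M,w)$ involves finitely many updated
  models, each having as its domain a subset of the product of $W$ with
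  a finite set computed from $\varphi$. Form a first-order structure
  with one sort for $W$ and one for a sufficiently large ordinal,
  ordered by $<$. Give it predicates for the domains, relations, and
  relevant truth sets of these models. For each model $N\oplus U$ that
  arises, add a predicate $R$ for bisimilarity on it, and a function
  giving the \emph{rank} of each pair outside $R$. The rank is the stage
  at which the pair is removed in the usual transfinite approximation of
  bisimilarity.

  From $\varphi$ we can compute a first-order sentence saying that the
  clauses of Definition~\ref{d:semantics} hold with $R$ for $\simeq$,
  that $\varphi$ holds somewhere in the atemporal model on $W$, that
  each $R$ is a bisimulation, and that the following holds. Each pair
  outside $R$ either differs in a letter, or admits an $i$-step on one
  side such that every $i$-step on the other side produces a pair
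  outside $R$ of smaller rank. If $<$ is well-founded, then induction on
  rank shows that no bisimulation contains a pair outside $R$, and so
  all the truth sets are correct.

  By the downward L\"owenheim--Skolem theorem, $\varphi$ is therefore
  satisfiable iff this sentence has a countable model in which $<$ is
  well-founded. This is a $\Sigma^1_2$ condition.
\end{proof}

\subsection{Writing on a Model}

Our actions cannot change letters, so we first build a rewritable
memory. Fix a finite set $B$ of at least two \emph{bits}. We use letters
$h$, $d$, and $p_x$ for $x\in B$. A world satisfying $h$ is a
\emph{hub}, and a world satisfying $p_x$ has \emph{color} $x$.

\begin{definition}[Labeled Models]
  A \emph{labeled model} $G$ is an atemporal model together with a set
  of true bits at each world, subject to the following.
  \begin{itemize}
  \item Each world satisfies exactly one of the letters $h$ and $p_x$
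    ($x\in B$).
  \item Each $a$-cell either consists of hubs, or contains no hub and
    contains every color.
  \item Each $b$-cell containing a non-hub contains every color.
  \item Bits are constant on $a$-cells and false at hubs.
  \end{itemize}
  In epistemic formulas and bisimulations for labeled models, bits count
  as letters.
\end{definition}

\begin{definition}[Codes]
  The \emph{code} $G^\dagger$ is the ordinary model obtained from $G$ by
  forgetting the bits and adding a \emph{shadow} of each world whose
  color is a bit true at that world. The shadow of $u$ has the letters
  of $u$ and lies in the $a$-cell of $u$. Two shadows are $b$-related
  iff their originals are $b$-related and have the same color. No shadow
  is $b$-related to an original.

  Put $\sh=\bigvee_{x\in B}\Box_bp_x$. An atemporal model $M$
  \emph{presents} a labeled model $G$ if $G$ is $M|\lnot\sh$ with each
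  bit $x$ true exactly where $\Dia_a\Box_bp_x$ holds in $M$. Given an
  epistemic formula $\varphi$ over letters and bits, we obtain
  $\varphi^\dagger$ by relativizing its modalities to $\lnot\sh$ and
  then replacing each bit $x$ by $\Dia_a\Box_bp_x$.
\end{definition}

In $G^\dagger$, the formula $\sh$ defines the shadows, so $G^\dagger$
presents $G$. Whenever $M$ presents $G$ and $u$ is a world of $G$, we
have $G,u\models\varphi$ iff $M,u\models\varphi^\dagger$.

An \emph{$a$-formula} is a Boolean combination of $h$, bits, and
epistemic formulas beginning with $\Box_a$. Its value is constant on the
$a$-cells of a labeled model.

\begin{definition}[Gluings]
  A \emph{gluing} $g$ consists of an $a$-formula $\kappa$, a finite set
  $J\ni0$ of \emph{copies}, and, for each $j\in J$, an epistemic
  \emph{guard} $\gamma_j$ and an $a$-formula $\rho_j(x)$ for each bit
  $x$. We require that guards be true at all non-hubs, and that the
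  value of $\rho_j(x)$ be independent of $j$ at non-hubs satisfying
  $\kappa$. The labeled model $g(G)$ is defined as follows.
  \begin{itemize}
  \item Its worlds are the pairs $(u,j)$ with $G,u\models\gamma_j$, and
    $(u,j)$ has the letters of $u$.
  \item Bit $x$ is true at $(u,j)$ iff
    $G,u\models\lnot h\land\rho_j(x)$.
  \item $(u,j)\to_b(v,j')$ iff $u\to_bv$ and $j=j'$.
  \item $(u,j)\to_a(v,j')$ iff $u\to_av$ and either $j=j'$ or
    $G,u\models\kappa$.
  \end{itemize}
\end{definition}

Thus $g$ makes several relabeled copies of $G$ and glues them along the
$a$-cells satisfying $\kappa$. Guards delete only hubs, so $g(G)$ is
again a labeled model. We describe $\rho_j$ by assignments
$x:=\rho_j(x)$. Unmentioned bits keep their values, and unmentioned
guards are $\top$.

The action model $U_g$ has events $(j,\epsilon)$ and $(j,\epsilon,x)$
for $j\in J$, $\epsilon\in\{0,1\}$, and $x\in B$. Writing
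$\kappa_1=\kappa$ and $\kappa_0=\lnot\kappa$, we put
\[
\pre(j,\epsilon)=\lnot\sh\land(\gamma_j\land\kappa_\epsilon)^\dagger,
\qquad
\pre(j,\epsilon,x)=\pre(j,\epsilon)\land p_x\land\rho_j(x)^\dagger .
\]
The events with $\epsilon=1$ form one $a$-cell. For each $j$, the events
beginning with $(j,0)$ form another. The $b$-cells are the sets
$\{(j,0),(j,1)\}$ and $\{(j,0,x),(j,1,x)\}$.

\begin{lemma}[Coding]
  \label{l:coding}
  \mbox{}
  \begin{itemize}
  \item[(a)] $(G,u)\simeq(H,v)$ iff $(G^\dagger,u)\simeq(H^\dagger,v)$.
    The same holds for $\simeq_a$.
  \item[(b)] If $M$ presents $G$, then $M\otimes U_g$ is isomorphic to
    $g(G)^\dagger$, with $(u,(j,\epsilon))$ corresponding to $(u,j)$.
  \end{itemize}
\end{lemma}
\begin{proof}
  (a) A bisimulation of codes preserves $\sh$ and each
  $\Dia_a\Box_bp_x$, so it restricts to a bisimulation of the labeled
  models. Conversely, bisimilar worlds of labeled models have the same
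  color and bits, so both or neither have shadows. Extend the
  bisimulation by relating these shadows. A step to a shadow is answered
  by answering the corresponding step between originals and taking the
  shadow of the answer. The claim for $\simeq_a$ follows.

  (b) Send $(u,(j,\epsilon))$ to $(u,j)$, and send $(u,(j,\epsilon,x))$
  to the shadow of $(u,j)$. The world $u$ determines $\epsilon$ and $x$,
  so the preconditions make this a bijection. It respects $\to_b$ by the
  choice of $b$-cells. It respects $\to_a$ because $\epsilon$ is
  constant on the $a$-cells of $G$.
\end{proof}

\subsection{Running a Program}

A \emph{program} has finitely many lines and finitely many counters,
among them $r_1,r_2,r_3$. It runs with an \emph{oracle} $Z\in2^\Nat$,
which it reads from left to right. Its first line $q_0$ sets all
counters to zero. Every other line does one of the following: increment
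a counter; test a counter for zero and decrement it if it is not zero;
read the next oracle bit; \emph{emit} the triple of values of
$r_1,r_2,r_3$; or halt. Each outcome of a line is a \emph{transition},
which names the next line. We consider only programs whose emitted
triples $(k,l,m)$ satisfy $2\le k\le l<m$. Counter programs can carry
out any algorithm \cite{Minsky}.

Fix a program. Let $B$ contain a bit for each line, a bit for each
counter, and three further bits $\tp$, $o$, and $c$. We abbreviate
\[
\Dia\varphi=\Dia_a\Dia_b(\lnot h\land\varphi),\qquad
\Box\varphi=\lnot\Dia\lnot\varphi,\qquad
\down\varphi=\Dia_a\bigl(\lnot d\land\Dia_b(\lnot h\land d\land\varphi)\bigr).
\]
At a non-hub, these operators do not look at hubs.

A \emph{page} is a connected labeled model without hubs in which $\tp$
holds somewhere. The \emph{level} of a world in a page is the least $n$
such that it satisfies $\Dia^n\tp$. Levels are constant on $a$-cells,
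differ by at most one within a $b$-cell, and are preserved by
bisimulations. A counter with value $n$ will be represented by making
its bit true exactly on the levels below $n$. For a page $K$ and a set
$I\subseteq\Nat$, let $K^I$ be $K$ with the bit $c$ complemented on the
levels in $I$.

\begin{definition}[Three Gluings]
  \mbox{}
  \begin{itemize}
  \item The gluing $\run$ has $\kappa=h$. Its copy $0$ changes nothing.
    It has one further copy $j$ for each transition, with guard
    $h\to\Dia_b(\lnot h\land\tau_j)$. This copy sets the bit of the next
    line to $\top$ and the other line bits to $\bot$. For a transition
    leaving line $q$, the test $\tau_j$ and the remaining assignments
    are as follows.
    \begin{center}
      \begin{tabular}{lll}
        transition & test $\tau_j$ & assignment\\\hline
        first line & $q$ & $r:=\bot$ for all counters $r$\\
        increment $r$ & $q$ & $r:=\tp\lor\Dia r$\\
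        find $r$ zero & $q\land\lnot r$ & none\\
        decrement $r$ & $q\land r$ & $r:=\Box r$\\
        read $1$ & $q\land o$ & $o:=\down o$\\
        read $0$ & $q\land\lnot o$ & $o:=\down o$\\
        emit & $q$ & none
      \end{tabular}
    \end{center}
  \item The gluing $\sym$ has $\kappa=h\lor\lnot\mathsf{em}\lor r_1$,
    where $\mathsf{em}$ is the disjunction of the emitting lines. It has
    two copies. Copy $0$ changes nothing, and copy $1$ complements $c$
    wherever $\lnot\kappa\land r_3\land\lnot r_2$ holds.
  \item The gluing $\flip$ has $\kappa=\bot$ and a single copy, with
    $c:=(c\leftrightarrow\Dia\tp)$. On a page $K$ it produces
    $K^{[2,\infty)}$.
  \end{itemize}
\end{definition}

\begin{definition}[Stability]
  A pointed labeled model $(G,w)$ is \emph{stable} if $G$ is connected,
  $w$ is a hub, $(G,w)\simeq_a(g(G),(w,0))$ for $g=\run$ and for
  $g=\sym$, and every non-hub satisfies
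  \[
  \eta=\bigwedge_{r\text{ a counter}}
  \bigl(r\leftrightarrow\Box(\tp\lor\Dia r)\bigr)\enspace.
  \]
\end{definition}

The formula $\eta$ says that a decrement undoes an increment. We now
express stability in the language. Let $\mathsf{one}$ say that exactly
one of $h$ and the $p_x$ holds, and put
\begin{align*}
  D&=\Box_a\mathsf{one}\land
  \bigl(\Box_ah\lor(\Box_a\lnot h\land\textstyle\bigwedge_x\Dia_ap_x)\bigr),\\
  \chi&=\bigl(\sh\lor(\eta^\dagger\land\textstyle\bigwedge_x\Dia_bp_x)\bigr)
  \land\textstyle\bigwedge_x\Dia_a(p_x\land\lnot\sh).
\end{align*}
We use five actions.
\begin{itemize}
\item $(U_1,s_1)$ is the announcement of $D$.
\item $U_2$ has its point $s_2$, with precondition $\top$, and for each
  $x\in B$ an event with precondition $p_x\land\lnot\chi$. Agent $a$
  distinguishes all these events, and $b$ distinguishes none.
\item $U_3=U_\run$ and $U_4=U_\sym$, with points $s_3=s_4=(0,1)$.
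\item $U_5=U_\flip$, with point $s_5=(0,0)$.
\end{itemize}
Define
\[
\Theta=h\land\bigwedge_{j=1}^4\may{U_j,s_j}\Dia_a[Y]\bot\enspace.
\]

\begin{lemma}
  \label{l:theta}
  An initial situation $(M,w)$ satisfies $\Theta$ iff it is bisimilar to
  $(G^\dagger,w')$ for some stable $(G,w')$. If $M$ is finite, then $G$
  may be taken finite.
\end{lemma}
\begin{proof}
  By Lemma~\ref{l:tests}(a), $\Theta$ says that $w$ is a hub and that
  the first four actions are idle for $a$. By (B3), this is invariant
  under bisimulation.

  Let $(G,w')$ be stable. In $G^\dagger$, the formula $D$ holds
  everywhere and $\chi$ holds at every non-hub, so $U_1$ and $U_2$
  change nothing. The other two actions are idle by
  Lemma~\ref{l:coding}.

  Conversely, let $M,w\models\Theta$, and assume without loss of
  generality that $M$ is connected. The truth of $D$ depends only on the
  letters in the current $a$-cell. So $D$ holds throughout $M|D$, and by
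  (B1) it holds throughout $M$. If $\chi$ failed at a non-hub, then the
  component of $(w,s_2)$ in $M\otimes U_2$ would contain an $a$-cell of
  a single color. There $D$ would fail, contradicting (B1). So $\chi$
  holds at every non-hub.

  Since $\sh$ is constant on $b$-cells, it follows from $D$ and $\chi$
  that $M$ presents a labeled model $G_0$. By Lemma~\ref{l:coding}(b)
  and the idleness of $U_3$, the world $w$ is bisimilar to a hub $w'$ of
  $\run(G_0)^\dagger$. Let $G$ be the component of $w'$ in $\run(G_0)$,
  which is finite if $M$ is. Then $G^\dagger,w'\models\Theta$. By the
  previous paragraph applied to $G^\dagger$, every non-hub of $G$
  satisfies $\eta$. Lemma~\ref{l:coding} gives the two remaining
  conditions of stability.
\end{proof}

A \emph{start world} of a stable $(G,w)$ is a non-hub $v\to_bw$
satisfying $\tp\land q_0$. Its \emph{oracle} $Z$ is given by $Z(n)=1$
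iff $G,v\models\down^no$. Its \emph{data page} is the component of $v$
in $G|\lnot h$, with all bits other than $\tp$ and $c$ made false.

\begin{lemma}[Simulation]
  \label{l:sim}
  Let $v$ be a start world of a stable $(G,w)$, with oracle $Z$ and data
  page $K$. Consider the run of the program on $Z$.
  \begin{itemize}
  \item[(a)] If the run emits $(k,l,m)$, then
    $(K,u)\simeq(K^{[l,m)},u)$ for every $u$ of level at most $k-2$.
  \item[(b)] If some counter is unbounded in the run, then $G$ is
    infinite.
  \end{itemize}
\end{lemma}
\begin{proof}
  Let $H_0$ be the component of $v$ in $G|\lnot h$. Obtain $H_{n+1}$
  from $H_n$ by performing the assignments of the transition taken at
  time $n$. All these pages agree with $K$ except on the bits other than
  $\tp$ and $c$. We prove two statements by induction on $n$.
  \begin{enumerate}
  \item There are $w_n\to_aw$ and a non-hub $v_n\to_bw_n$ with
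    $(H_n,v)\simeq(G|\lnot h,v_n)$. In particular, $\eta$ holds
    throughout $H_n$.
  \item If $n\ge1$, then $H_n$ displays the configuration at time $n$.
    That is, the bit of the current line holds everywhere and the other
    line bits hold nowhere; each counter bit holds exactly on the levels
    below the counter's value; and, if $i$ oracle bits have been read,
    $o$ holds exactly where $\down^io$ holds in $H_0$.
  \end{enumerate}
  The case $n=0$ is immediate. Let $j$ be the transition taken at time
  $n$. The world $v$ has level $0$, so it satisfies $\tau_j$ in $H_n$.
  This follows from Statement~2, or for $n=0$ from the choice of $v$.
  Hence $v_n$ satisfies $\tau_j$, and $(w_n,j)$ lies in the $a$-cell of
  $(w,0)$ in $\run(G)$. By stability, $(w_n,j)$ is bisimilar to some
  $w_{n+1}\to_aw$. So $(v_n,j)$ is bisimilar to some
  $v_{n+1}\to_bw_{n+1}$. Now $\run(G)|\lnot h$ is the disjoint union of
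  the relabeled copies of $G|\lnot h$, and relabeling by formulas
  preserves bisimilarity. This gives Statement~1 for $n+1$.

  Statement~2 for $n+1$ is clear from the table, except when a counter
  $r$ is decremented, say from $i+1$ to $i$. In that case $r$ had value
  $i$ at an earlier time $n'\ge1$. The truth of $\eta$ in $H_{n'}$ says
  that $\Box$, applied to the set of worlds of level below $i+1$, gives
  the set of worlds of level below $i$. This completes the induction.

  (a) Let $\kappa$ be the gluing formula of $\sym$. For any labeled
  model $N$, let $N^*$ be $N$ with $c$ complemented wherever
  $\lnot\kappa\land r_3\land\lnot r_2$ holds. Consider the property
  \begin{equation}
    \label{eq:sym}
    (N,u)\simeq(N^*,u)\quad\text{whenever }N,u\models\Box_b\kappa .
  \end{equation}
  We first verify it for $N=\sym(G)$. Exchanging the two copies is an
  isomorphism from $N$ to $N^*$. Further, the identity together with all
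  pairs $((u,j),(u,1-j))$ such that $G,u\models\Box_b\kappa$ is a
  bisimulation on $N$. Indeed, the members of such a pair have the same
  letters and bits and lie in the same $a$-cell, and a $b$-step is
  answered by the same step in the other copy. These two facts give
  \eqref{eq:sym}.

  A bisimulation between $N_1$ and $N_2$ is also one between $N_1^*$ and
  $N_2^*$. So \eqref{eq:sym} passes to $G$ by stability and (B1). It
  passes to $G|\lnot h$ because hubs satisfy $\kappa$, and then to each
  $H_n$ by Statement~1. Suppose $(k,l,m)$ is emitted at time $n$. Then
  $\kappa$ holds in $H_n$ exactly on the levels below $k$, and
  $H_n^*=H_n^{[l,m)}$. Worlds of level at most $k-2$ satisfy
  $\Box_b\kappa$. Forgetting the other bits gives~(a).

  (b) Suppose $H_0$ has a greatest level $i$. An unbounded counter $r$
  has value $i$ at some time $n\ge1$. In $H_n$, the formula
  $\tp\lor\Dia r$ then holds everywhere, while $r$ fails on level $i$.
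  This contradicts $\eta$.
\end{proof}

The next lemma supplies stable models whose symmetries we can control.

\begin{lemma}[Realization]
  \label{l:real}
  For every $Z\in2^\Nat$ there is a stable model with a start world $v$
  whose oracle is $Z$ and whose data page $K$ has the following
  properties. Let $E$ be the set of triples emitted in the run on $Z$.
  \begin{itemize}
  \item[(a)] If $(K,v)\simeq_a(K^{[2,\infty)},v)$, then there is
    $F\subseteq E$ such that, for each $n\ge2$, the number of triples
    $(k,l,m)\in F$ with $l\le n<m$ is finite and odd.
  \item[(b)] $K$ has worlds of every level, and $c$ is false on level
    $n$ unless $l\le n<m$ for some $(k,l,m)\in E$.
  \end{itemize}
  If the run halts, $E$ is empty, and $Z$ is eventually zero, then there
  is also a finite stable model having a start world with oracle $Z$.
  These models make no letters true other than $h$, $d$, and the $p_x$.
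\end{lemma}
\begin{proof}
  Let $S$ be the tree of finite sequences $\xi=(F_1,\dots,F_n)$ in which
  each $F_k$ is a finite set of triples from $E$ with first entry $k$.
  Call $\xi$ \emph{odd} if $F_1\cup\dots\cup F_n$ contains an odd number
  of triples $(k,l,m)$ with $l\le n<m$.

  For each time $i$ of the run we build a labeled model $P_i$. For each
  $\xi\in S$ it has a $b$-cell consisting of worlds $(\xi,x)$ for
  $x\in B$ and one further world $\xi^{\uparrow}$. The world $(\xi,x)$
  has the letters $p_x$ and $d$. The only letter of $\xi^{\uparrow}$ is
  $h$ if $\xi$ is the root, and $p_c$ otherwise. The \emph{$a$-cell of
  $\xi$} consists of the worlds $(\xi,x)$ and the worlds
  $\zeta^{\uparrow}$ for the children $\zeta$ of $\xi$. The hub is alone
  in its $a$-cell. If $\xi$ has length $n$, then the following bits are
  true on its $a$-cell:
  \begin{itemize}
  \item $\tp$ if $n=0$, and $c$ if $\xi$ is odd;
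  \item the line at time $i$, and each counter whose value at time $i$
    exceeds $n$ (counters are zero at time $0$);
  \item $o$ if $Z(i'+n)=1$, where $i'$ bits have been read by time $i$.
  \end{itemize}
  Let $G$ be the disjoint union of the $P_i$, with all hubs merged into
  one $a$-cell. Let $w$ be the hub of $P_0$, and let $v$ be a non-hub in
  its $b$-cell. Then $v$ is a start world with oracle $Z$. The level of
  the $a$-cell of $\xi$ is the length of $\xi$, which gives~(b).

  \emph{$(G,w)$ is stable.} The formula $\eta$ holds because every node
  of $S$ has a child. In $\run(G)$, a copy $j\ne0$ of $P_i$ keeps its
  hub iff $j$ is the transition taken at time $i$, and in that case the
  copy is isomorphic to $P_{i+1}$. So the component of $(w,0)$ is $G$
  with some of the $P_i$ repeated, and it is bisimilar to $G$.

  For $\sym$ we map $\sym(G)$ onto $G$. On copy $0$, and on copy $1$ of
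  any $P_i$ whose line does not emit, we use the projection. Suppose
  $(k,l,m)$ is emitted at time $i$. Toggling the membership of this
  triple in $F_k$ is an automorphism of the tree $S$. It fixes the nodes
  of length less than $k$. Since $k\le l$, it changes the parity of
  exactly the nodes with length in $[l,m)$. On copy $1$ of $P_i$ we use
  the projection followed by the induced permutation of worlds. The
  resulting map preserves letters and bits and takes every cell onto a
  cell. So it is a bisimulation, and it sends $(w,0)$ to $w$.

  \emph{Property (a).} In $K^{[2,\infty)}$, follow the branch of $S$ on
  which every $F_k$ is empty. This gives an infinite path of alternating
  $a$-steps and $b$-steps from the $a$-cell of $v$. Each $b$-step raises
  the level, and $c$ holds from level $2$ onward. The assumed
  bisimulation yields a path in $K$ with the same properties. That path
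  follows a branch $(F_1,F_2,\dots)$ of $S$ whose nodes of length at
  least $2$ are all odd. Take $F=\bigcup_kF_k$. A triple of $F$ with
  $l\le n$ belongs to $F_1\cup\dots\cup F_n$, so $F$ is as required.

  Finally, under the additional assumptions, $S$ is a single path and
  there are finitely many $P_i$. Cut $S$ at a depth exceeding all
  counter values and all positions of ones in $Z$. The verification of
  stability still applies, and the oracle of $v$ is still $Z$.
\end{proof}

\subsection{Infinite Products of Symmetries}

An arbitrary stable model need not resemble the ones just built. The
following lemma lets us combine its symmetries without knowing its
shape.

\begin{lemma}[Products]
  \label{l:prod}
  Let $K$ be a page, and let $I_0,I_1,\dots$ be a finite or infinite
  sequence of pairwise disjoint subsets of $\Nat$ with union $I$. Let
  $k_n\in\Nat$, with $k_n\to\infty$ if the sequence is infinite. Suppose
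  $(K,u)\simeq(K^{I_n},u)$ for all $n$ and all $u$ of level at most
  $k_n$. Then $(K,u)\simeq(K^I,u)$ for all $u$ of level $0$.
\end{lemma}
\begin{proof}
  Bisimilar worlds have the same level. So for any $I'\subseteq\Nat$,
  two worlds are bisimilar in $K$ iff they are bisimilar in $K^{I'}$.
  Passing to the quotient by bisimilarity, we may therefore assume that
  distinct worlds are never bisimilar within any one of these pages.
  Since $K$ is connected, bisimilarity between $K$ and $K^{I_n}$ is then
  an isomorphism $\sigma_n$.

  View $\sigma_n$ as a permutation of the worlds of $K$. It preserves
  levels, letters, and the bits other than $c$, and it preserves $\to_a$
  and $\to_b$ in both directions. It changes the value of $c$ exactly on
  the levels in $I_n$, and it fixes every world of level at most $k_n$.

  Each level is thus fixed pointwise by all but finitely many
  $\sigma_n$. So the compositions $\sigma_n\circ\dots\circ\sigma_0$ are
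  eventually constant on each level. Let $\sigma$ be their limit, or the
  last of them if the sequence is finite. On any finite set of levels,
  $\sigma$ agrees with all sufficiently long compositions. Hence
  $\sigma$ is an isomorphism from $K$ to $K^I$, and it fixes level $0$
  pointwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, apart from fragment (ii)]
  The upper bounds are Lemma~\ref{l:upper}. For a fixed program and
  $e\in\Nat$, put
  \begin{align*}
    \start_e&=\lnot h\land\tp\land q_0\land\lnot\down^eo\land
    \textstyle\bigwedge_{n<e}\down^no,\\
    \delta&=\lnot h\land
    \textstyle\bigwedge_{x\in B\setminus\{\tp,c\}}\lnot\Box_bp_x,\\
    \Phi_e^-&=\Theta\land\Dia_b\,\start_e^\dagger,\\
    \Phi_e&=\Theta\land\Dia_b\bigl(\start_e^\dagger\land
    \lnot\may{\delta}\may{U_5,s_5}\Dia_a[Y][Y]\bot\bigr).
  \end{align*}
  These formulas are computable from $e$. Their actions are
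  $(U_1,s_1),\dots,(U_5,s_5)$ and the announcement of $\delta$, none of
  which depends on $e$.

  Announcing $\delta$ in a code deletes the hubs and erases all bits but
  $\tp$ and $c$. So if $v$ is a start world of $G$ with data page $K$,
  then the component of $v$ in $G^\dagger|\delta$ is $K^\dagger$. We
  apply Lemma~\ref{l:tests}(b) with $z=h$, together with (B3) and
  Lemmas~\ref{l:coding} and~\ref{l:theta}. It follows that $\Phi_e$ is
  satisfiable iff some stable model has a start world $v$ whose oracle
  begins with $1^e0$ and whose data page $K$ satisfies
  \begin{equation}
    \label{eq:neg}
    (K,v)\not\simeq_a(K^{[2,\infty)},v)\enspace.
  \end{equation}

  (a) Let $A\subseteq\Nat$ be $\Pi^1_2$-complete. By Kleene's normal
  form \cite[Ch.~16]{Rogers}, there are nonempty trees
  $T(e,X)\subseteq\Nat^{<\omega}$, uniformly decidable from $e$ and
  $X\in2^\Nat$, such that
  \[
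  e\in A\quad\text{iff}\quad
  \text{for every $X$, the tree $T(e,X)$ has an infinite branch.}
  \]
  Write $\nu^-$ for the parent of a nonempty sequence $\nu$. Fix a
  computable injection $\#:\Nat^{<\omega}\to\Nat$ with $\#\emptyset=2$
  and $\#\nu^-<\#\nu$. Our program, given the oracle $1^e0X$, enumerates
  the nonempty $\nu\in T(e,X)$ and emits
  \[
  (|\nu|+1,\ \#\nu^-,\ \#\nu)
  \]
  for each of them. These triples have the required form because
  $\#\nu^-\ge|\nu^-|+2$. We show that $\lnot\Phi_e$ is valid iff
  $e\in A$.
  \begin{itemize}
  \item Case: $e\in A$.

    Take a start world $v$ of a stable model, with oracle $1^e0X$ and
    data page $K$. Let $\emptyset=\nu_0,\nu_1,\dots$ be an infinite
    branch of $T(e,X)$, and put $I_n=[\#\nu_n,\#\nu_{n+1})$. These
    intervals partition $[2,\infty)$. By Lemma~\ref{l:sim}(a), the
    hypothesis of Lemma~\ref{l:prod} holds with $k_n=n$. So
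    \eqref{eq:neg} fails, and $\Phi_e$ is unsatisfiable.

  \item Case: $e\notin A$.

    Choose $X$ such that $T(e,X)$ has no infinite branch, and apply
    Lemma~\ref{l:real} to $1^e0X$. Suppose \eqref{eq:neg} fails. Then
    there is a set $F$ of nonempty nodes of $T(e,X)$ such that each
    $n\ge2$ lies in an odd number of the intervals $[\#\nu^-,\#\nu)$
    with $\nu\in F$. Taking $n=2$ shows that $F$ contains a child of the
    root. Now let $\nu\in F$ and $n=\#\nu$, so that $n\ge3$. Exactly one
    of the intervals contains $n-1$ but not $n$, namely that of $\nu$.
    By parity, some interval contains $n$ but not $n-1$, and it belongs
    to a child of $\nu$. Thus every member of $F$ has a child in $F$,
    which produces an infinite branch. This contradiction proves
    \eqref{eq:neg}, so $\Phi_e$ is satisfiable.
  \end{itemize}

  (b) We use a different program, which emits nothing. It reads $1^e0$,
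  simulates the $e$th Turing machine on empty input while counting its
  steps in a counter, and halts if that machine does. If the machine
  halts, then $\Phi_e^-$ has a finite model by Lemma~\ref{l:real},
  applied to $1^e000\cdots$, and Lemma~\ref{l:theta}. If it does not
  halt, then $\Phi_e^-$ has no finite model by Lemmas~\ref{l:theta}
  and~\ref{l:sim}(b). So finite validity is $\Pi^0_1$-hard.
\end{proof}

\section{Public Announcements}
\label{s:pal}

An announcement cannot copy worlds. We therefore put the copies into the
initial model, marked by tags that name events. A first announcement
erases the tags. As in Example~\ref{e:hidden}, a second announcement
then uses yesterday's tags to delete the copies whose preconditions
fail. The work lies in forcing the tagged worlds to be true copies.

\begin{proof}[Proof of Theorem~\ref{t:main} for fragment (ii)]
  Fix a program, and let $Q$ be the product of the frames of
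  $U_1,\dots,U_5$. Its elements are tuples $f=(f_1,\dots,f_5)$ of
  events, related componentwise, and it contains $s=(s_1,\dots,s_5)$. In
  each $U_j$, and hence in $Q$, an element $f$ is determined by its two
  cells $[f]_a$ and $[f]_b$.

  Take new letters $y$, $z$, and $g_{i,C}$ for each agent $i$ and each
  $i$-cell $C$ of $Q$. Let $\mu$ say that no new letter holds, and put
  \begin{gather*}
    y'=y\land\lnot z,\qquad
    \tg_f=\Dia_ag_{a,[f]_a}\land\Dia_bg_{b,[f]_b},\\
    \Same_i(\varphi,\psi)=\may{\varphi}\may{\may{Y}\psi}\Dia_i[Y][Y]\bot .
  \end{gather*}
  We use $\Same_i(\varphi,\psi)$ only when $\psi$ is epistemic,
  $\varphi$ implies $\lnot z$, and the world of evaluation is connected
  to a $z$-world of an atemporal model. Its meaning is then given by
  Lemma~\ref{l:tests}(c).

  Let $\theta$ say that exactly one $\tg_f$ holds and that, for this $f$
  and for both agents $i$,
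  \[
  \Same_i(\mu,\tg_f)\ \land\
  \Box_i\Bigl(\mu\to\bigvee_{f'\to_if}\tg_{f'}\Bigr)\ \land\
  \bigwedge_{f'\to_if}\Dia_i(\mu\land\tg_{f'}) .
  \]
  Define
  \[
  \Xi=\mu\land\Dia_az\land\Same_a(\mu\lor y',\Dia_ay')\land
  \Same_a\bigl(\mu\lor(y'\land\Dia_a(\mu\land\lnot\theta)),\ \mu\bigr).
  \]
  Suppose that an initial situation $(N,w)$ satisfies $\Xi$, and let $M$
  be the component of $w$ in $N|\mu$.
  \medskip

  \textsc{Every world of $M$ satisfies $\theta$ in $N$:} The formula
  $\Dia_ay'$ holds throughout the restriction of $N$ to
  $(\mu\lor y')\land\Dia_ay'$. By the third conjunct of $\Xi$ and (B1),
  every world of $M$ has a $y'$-world in its $a$-cell in $N$. If
  $\theta$ failed at a world of $M$, then such a $y'$-world would
  survive the first announcement of the fourth conjunct and remain
  connected to $w$. No $y'$-world survives the second announcement,
  which contradicts (B1).
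  \medskip

  \textsc{The tagged worlds are copies:} Each world $u$ of $M$ now has a
  unique tag $f(u)$. Let $M_f$ be the restriction of $M$ to the worlds
  with tag $f$. By $\theta$ and (B2),
  \begin{equation}
    \label{eq:copy}
    (M,u)\simeq(M_{f(u)},u)\quad\text{for every $u$ in $M$.}
  \end{equation}
  We claim that
  \[
  R=\{(u,(u',f(u)))\mid(M,u)\simeq(M,u')\}
  \]
  is a bisimulation between $M$ and the full product $M\times Q$. The
  forth condition holds because $u\to_iv$ implies $f(u)\to_if(v)$. For
  the back condition, let $u\simeq u'$ in $M$ and
  $(u',f(u))\to_i(v',f')$. Choose $v\to_iu$ with $v\simeq v'$ in $M$. By
  $\theta$, there is $u_1\to_iu$ in $M$ with tag $f'$. By
  \eqref{eq:copy} at $u_1$, there is $v_1\to_iu_1$ with tag $f'$ such
  that $(M_{f'},v_1)\simeq(M,v)$. By \eqref{eq:copy} at $v_1$, we get
  $v_1\simeq v'$ in $M$. So $u\to_iv_1$ and $v_1\,R\,(v',f')$, as
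  required.
  \medskip

  \textsc{Translation of the tests:} Put $\delta_j=\top$ for $j\le4$ and
  $\delta_5=\delta$. By relativization, there is an epistemic formula
  $\varphi_j$ that defines $(N|\mu)|\delta_j$ inside $N$. There is also
  an epistemic formula $\psi_j$ that holds in $N$ at a world $u$ of
  $M|\delta_j$ iff $M|\delta_j,u\models\pre(f(u)_j)$. Both formulas are
  independent of $N$.

  All preconditions are epistemic. So $R$ restricts to a bisimulation
  between the worlds of $M$ that satisfy $\varphi_j\land\psi_j$ in $N$
  and the submodel
  \[
  \{(u,f)\in(M|\delta_j)\times Q\mid M|\delta_j,u\models\pre(f_j)\}\enspace.
  \]
  The map $(u,f)\mapsto(u,f_j)$ is a bisimulation from this submodel
  onto $(M|\delta_j)\otimes U_j$, because the other coordinates can stay
  fixed during a step. Hence, for a world $u$ of $M$ with tag $s$,
  \begin{equation}
    \label{eq:transl}
    \begin{split}
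      N,u\models\Same_a(\varphi_j,\psi_j)\quad\text{iff}\quad
      &M,u\models\delta_j\text{ and}\\
      &(U_j,s_j)\text{ is idle for $a$ at }(M|\delta_j,u).
    \end{split}
  \end{equation}

  \textsc{The reduction:} Let $\start'_e$ be the relativization of
  $\start_e^\dagger$ to $\mu$, and put
  \begin{align*}
    \Psi_e={}&\Xi\land\tg_s\land h\land
    \textstyle\bigwedge_{j=1}^4\Same_a(\varphi_j,\psi_j)\\
    &\land\Dia_b\bigl(\mu\land\tg_s\land\start'_e\land
    \lnot\Same_a(\varphi_5,\psi_5)\bigr).
  \end{align*}
  Obtain $\Psi_e^-$ by omitting $\lnot\Same_a(\varphi_5,\psi_5)$. These
  formulas lie in fragment~(ii). By \eqref{eq:transl} and
  Lemma~\ref{l:tests}, if $(N,w)$ satisfies $\Psi_e$ or $\Psi_e^-$, then
  $(M,w)$ satisfies $\Phi_e$ or $\Phi_e^-$, respectively.

  Conversely, let $(M_0,w)$ be one of the models of $\Phi_e$ or
  $\Phi_e^-$ built in Section~\ref{s:complexity}. No new letter is true
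  in it. Start from $M_0\times Q$. Add to each $i$-cell a world with the
  letter $g_{i,C}$, where $C$ is the corresponding cell of $Q$. Add to
  each $a$-cell of $M_0\times Q$ a $y$-world and a $z$-world as well.
  Each added world has just one true letter and is alone in its cell for
  the other agent. Call the result $N$.

  Then $N|\mu=M_0\times Q$, and the tag of $(u,f)$ is $f$. Both
  $M_0\times Q$ and $M_0\times\{f\}$ project onto $M_0$ by a
  bisimulation. So $\theta$ holds at every $\mu$-world, and $\Xi$ holds
  at $(w,s)$. By \eqref{eq:transl} and (B3), $\Psi_e$ or $\Psi_e^-$
  holds there too, with $(v,s)$ as the witness for $\Dia_b$ if $v$ was
  the witness in $M_0$. Both directions preserve finiteness, so both
  lower bounds transfer.
\end{proof}

\section{Connections with Previous Work}
\label{s:connections}

\subsection{Temporal Action Models}

A temporal action model $U'$ in the sense of \cite{RSY} is a finite
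action model, with arbitrary epistemic relations, that also carries a
relation $\leadsto$ on events. For atemporal $M$, the update $M[U']$ is
$M\otimes U'$ with an arrow $(v,t')\leadsto(v,t)$ whenever
$t'\leadsto t$. Every $\DETL$ formula is equivalent to an action-free
one \cite[Theorems 4.2 and 4.3]{RSY}.

\begin{definition}
  $U'$ \emph{reproduces} an action model $U$ if each event $s$ of $U$
  can be assigned a set $S_s$ of events of $U'$ so that the following
  hold in every initial situation $(M,w)$. First, $s$ is executable iff
  some $s'\in S_s$ is. Second, for each executable $s'\in S_s$, the
  situations $(M[U'],(w,s'))$ and $(M\circledast U,(w,s))$ satisfy the
  same action-free formulas.
\end{definition}

\begin{theorem}
  \label{t:repr}
  An action model $U$ with epistemic preconditions is reproduced by a
  temporal action model iff, for each event $s$ and agent $i$, some
  epistemic formula defines the initial situations at which $(U,s)$ is
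  idle for $i$.
\end{theorem}
\begin{proof}
  If $U'$ reproduces $U$, then by Lemma~\ref{l:tests}(a) these
  situations are defined by the $\DETL$ formula
  $\bigvee_{s'\in S_s}\may{U',s'}\Dia_i[Y]\bot$. Reduce it to an
  action-free formula, and replace each subformula $[Y]\psi$ by $\top$.

  For the converse, let $\tau(w)$ be the set of pairs $(i,s)$ such that
  $(U,s')$ is idle for $i$ at $(M,v)$ for some $s'\to_is$ and $v\to_iw$.
  By assumption, each condition $\tau(w)=\tau$ is expressed by an
  epistemic formula. Give $U'$ the events $(s,\tau)$, where $s$ is
  $\flat$ or an event of $U$. The precondition of $(s,\tau)$ says that
  $\tau(w)=\tau$ and, if $s\ne\flat$, that $\pre(s)$ holds. Put
  $(\flat,\tau)\leadsto(s,\tau)$ for $s\ne\flat$. Put
  $(s,\tau)\to_i(s',\tau')$ if $s\to_is'$ in $U$, or if each of $s$ and
  $s'$ is either $\flat$ or paired with $i$ in $\tau$. Then
  $(w,(s,\tau(w)))\mapsto(w,s)$ is an isomorphism from $M[U']$ to
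  $M\circledast U$.
\end{proof}

Common knowledge is not epistemically definable \cite{DHK}. So by
Example~\ref{e:ck}, even the announcement of a letter is not reproduced
by any temporal action model. That particular failure could be repaired
by allowing common knowledge in preconditions. The next result shows
that no repair of this kind works for all actions.

\begin{corollary}
  \label{c:nogo}
  Let $L$ be a logic interpreted on initial situations. Suppose that $L$
  has a decidable syntax, contains the epistemic language, and is
  effectively closed under Boolean connectives, $\Box_a$, $\Box_b$, and
  relativization to epistemic formulas. Suppose that, for each action
  with epistemic preconditions, some formula of $L$ defines its idleness
  for $a$. Then validity in $L$ is $\Pi^1_2$-hard. If such formulas
  exist over finite situations, then finite validity in $L$ is not
  recursively enumerable.
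\end{corollary}
\begin{proof}
  Choose defining formulas once for the five fixed actions. By
  Lemma~\ref{l:tests}, they give computable translations of $\Phi_e$ and
  of $\Phi_e^-$ into $L$.
\end{proof}

The defining formulas need not depend computably on the action. Consider
any update mechanism that reproduces the asynchronous updates and whose
effects can be stated in such a logic $L$. Applied to $\Dia_a[Y]\bot$,
it defines idleness in $L$. So $L$ cannot be recursively axiomatizable,
and its validity problem cannot even be $\Sigma^1_2$. This rules out the
route through arrow updates \cite{KR} proposed in \cite{RSY}. It does so
even if their conditions may use common knowledge, first-order logic, or
iterated announcements.

\subsection{Knowing the Same Formulas}

One may instead say that an agent's knowledge is unchanged when she
knows the same epistemic formulas before and after the action. Call the
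corresponding variant of Definition~\ref{d:semantics} the \emph{formula
semantics}. On finite models the two semantics coincide, so
Theorem~\ref{t:main}(b) applies to both.

\begin{theorem}
  Under the formula semantics, validity is $\Pi^0_2$-hard, and hence not
  recursively enumerable.
\end{theorem}
\begin{proof}
  Lemma~\ref{l:tests}(a,b) holds for the new notion of idleness, with
  the same proof. Take the program that reads $1^e0$, enumerates the
  $e$th recursively enumerable set $W_e$, and emits $(2,n+1,n+2)$ on
  finding its $n$th element ($n\ge1$). We show that $\Phi_e$ is
  satisfiable under the formula semantics iff $W_e$ is finite. This
  suffices, since $\{e\mid W_e\text{ is infinite}\}$ is
  $\Pi^0_2$-complete \cite{Rogers}.

  If $W_e$ is finite, take the code of the model that
  Lemma~\ref{l:real} gives for $1^e000\cdots$. It satisfies $\Theta$,
  because bisimilar worlds satisfy the same epistemic formulas. By part
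  (b) of that lemma, $c$ is false throughout some inhabited level
  $n\ge2$ of $K$. It is true throughout that level of $K^{[2,\infty)}$,
  and an epistemic formula known to $a$ expresses the difference. So
  $\Phi_e$ holds.

  Now let $W_e$ be infinite, and suppose that $\Phi_e$ holds at $(M,w)$
  with witness $v\to_bw$. This depends only on the epistemic theories of
  $w$ and $v$, so we may replace $M$ by an $\omega$-saturated elementary
  extension. Then $M$ and each $M\otimes U_j$ are modally saturated, the
  latter being first-order interpretable in $M$. Between modally
  saturated models, modal equivalence is a bisimulation
  \cite[\S2.5]{BRV}, and knowing the same formulas implies $\simeq_a$.
  So $\Theta$ holds under our original semantics.

  By Lemma~\ref{l:theta}, we may thus take $v$ to be a start world of a
  stable model, with data page $K$. By Lemma~\ref{l:sim}(a) and the
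  finite case of Lemma~\ref{l:prod}, $(K,v)\simeq(K^{[2,n)},v)$ for
  every $n$. An epistemic formula cannot distinguish the codes of
  $K^{[2,n)}$ and $K^{[2,\infty)}$ at $v$ once $n$ exceeds its modal
  depth. So the codes of $K$ and $K^{[2,\infty)}$ satisfy the same
  epistemic formulas at $v$. This contradicts the last conjunct of
  $\Phi_e$.
\end{proof}

\subsection{Other Related Results}

The closest complexity results that we know are those of Halpern and
Vardi \cite{HV} and of Miller and Moss \cite{MM}, which obtain
$\Pi^1_1$-completeness from operators ranging over unboundedly many time
steps, and that of Otto \cite{Otto}. Otto's two-dimensional
$\mu$-calculus can define bisimilarity, and he shows that its
satisfiability problem is $\Sigma^1_1$-hard in general and undecidable
in the finite. By contrast, the logic of \cite{BSY}, whose modality
follows a given bisimulation between two models, is decidable.

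Simulating machines by repeated product updates, with extra worlds
serving as memory, is a known technique \cite{AB,KlR,MM}, and our codes
are a form of it. Stabilization and fixed points of updates are studied
in \cite{KlR,Sadzik,Yamada}. Reductions from the existence of infinite
computations to bisimilarity appear in the work of Jan\v{c}ar and Srba
\cite{JS}. The parity argument of Section~\ref{s:complexity} adapts the
idea, familiar from Cai, F\"urer, and Immerman \cite{CFI}, of moving a
twist along a path. The additional step needed here is to make finitely
many idle actions force the relevant symmetries in \emph{every} model.
The quantification over models then supplies the universal set
quantifier of $\Pi^1_2$.

A different kind of asynchrony separates the sending of a message from
its receipt \cite{KMS}. Some logics of that kind have reduction axioms
\cite{BDF} or infinitary axiomatizations \cite{BDL}. There, an agent's
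view is determined by the messages she has received, with no comparison
of states of knowledge, and our lower bounds do not apply.

\section{Conclusion}

We have studied agents who notice the passage of time only through
changes in their knowledge. With two agents and bisimilarity as the
criterion of change, this one modification takes the logic of actions
and yesterday from decidable to $\Pi^1_2$-complete. The two approaches
to asynchrony in \cite{DLW} and \cite{RSY} therefore differ essentially.
A temporal action model specifies which moments an agent confuses,
whereas the knowledge-driven semantics determines this by comparing
whole models. For actions with epistemic preconditions on initial
situations, the first reproduces the second exactly when the outcome of
that comparison is epistemically definable.

Several questions remain. Our lower bound for public announcements uses
$[Y]$ inside announced formulas, and we do not know the complexity when
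only epistemic formulas may be announced. For the formula semantics on
arbitrary models we have proved non-axiomatizability, but we have not
determined the exact degree. We have also not tried to minimize the
number of letters.

\begin{thebibliography}{99}

\bibitem{AB} G.~Aucher and T.~Bolander. Undecidability in epistemic
  planning. In \emph{Proceedings of IJCAI}, 2013.

\bibitem{BDF} P.~Balbiani, H.~van Ditmarsch, and S.~Fern\'andez
  Gonz\'alez. Asynchronous announcements. \emph{ACM Transactions on
  Computational Logic}, 23(2), 2022.

\bibitem{BDL} P.~Balbiani, H.~van Ditmarsch, and C.~Lerouvillois.
  Axiomatisation for an asynchronous epistemic logic with sending and
  receiving messages. arXiv:2510.02890, 2025.

\bibitem{BMS} A.~Baltag, L.~S. Moss, and S.~Solecki. The logic of public
  announcements, common knowledge, and private suspicions. In
  \emph{Proceedings of TARK VII}, 1998.

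\bibitem{BGHP} J.~van Benthem, J.~Gerbrandy, T.~Hoshi, and E.~Pacuit.
  Merging frameworks for interaction. \emph{Journal of Philosophical
  Logic}, 38, 2009.

\bibitem{BRV} P.~Blackburn, M.~de Rijke, and Y.~Venema. \emph{Modal
  Logic}. Cambridge University Press, 2001.

\bibitem{BSY} A.~Burrieza, F.~Soler-Toscano, and A.~Yuste-Ginel. A
  meta-modal logic for bisimulations. arXiv:2507.15117, 2025.

\bibitem{CFI} J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower
  bound on the number of variables for graph identification.
  \emph{Combinatorica}, 12, 1992.

\bibitem{DLW} C.~D\'egremont, B.~L\"owe, and A.~Witzel. The
  synchronicity of dynamic epistemic logic. In \emph{Proceedings of TARK
  XIII}, pages 145--152, 2011.

\bibitem{DHK} H.~van Ditmarsch, W.~van der Hoek, and B.~Kooi.
  \emph{Dynamic Epistemic Logic}. Springer, 2007.

\bibitem{HV} J.~Y. Halpern and M.~Y. Vardi. The complexity of reasoning
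  about knowledge and time, I: Lower bounds. \emph{Journal of Computer
  and System Sciences}, 38, 1989.

\bibitem{JS} P.~Jan\v{c}ar and J.~Srba. Undecidability of bisimilarity
  by Defender's forcing. \emph{Journal of the ACM}, 55(1), 2008.

\bibitem{KlR} D.~Klein and R.~K. Rendsvig. Convergence, continuity and
  recurrence in dynamic epistemic logic. In \emph{Proceedings of LORI},
  2017. arXiv:1709.00359.

\bibitem{KMS} S.~Knight, B.~Maubert, and F.~Schwarzentruber. Reasoning
  about knowledge and messages in asynchronous multi-agent systems.
  \emph{Mathematical Structures in Computer Science}, 29, 2019.

\bibitem{KR} B.~Kooi and B.~Renne. Generalized arrow update logic. In
  \emph{Proceedings of TARK XIII}, 2011.

\bibitem{MM} J.~S. Miller and L.~S. Moss. The undecidability of iterated
  modal relativization. \emph{Studia Logica}, 79, 2005.

\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite
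  Machines}. Prentice-Hall, 1967.

\bibitem{Otto} M.~Otto. Bisimulation-invariant PTIME and
  higher-dimensional $\mu$-calculus. \emph{Theoretical Computer
  Science}, 224, 1999.

\bibitem{RSY} B.~Renne, J.~Sack, and A.~Yap. Logics of
  temporal-epistemic actions. arXiv:1411.6279, 2014.

\bibitem{Rogers} H.~Rogers, Jr. \emph{Theory of Recursive Functions and
  Effective Computability}. McGraw-Hill, 1967.

\bibitem{Sack} J.~Sack. Temporal languages for epistemic programs.
  \emph{Journal of Logic, Language and Information}, 17, 2008.

\bibitem{Sadzik} T.~Sadzik. Exploring the iterated update universe. ILLC
  Report PP-2006-26, 2006.

\bibitem{Yamada} E.~Yamada. Properties of public announcements as
  operators: Commutativity, monotonicity, idempotence, fixed points, and
  stabilization. arXiv:2611.11911, 2026.

\bibitem{Yap} A.~Yap. Dynamic epistemic logic and temporal modality. In
  \emph{Dynamic Formal Epistemology}. Springer, 2011.

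\end{thebibliography}

\end{document}
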